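# Stochastic Approximation Monte Carlo with Restarts on Arbitrary Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wang-Landau algorithm and stochastic approximation Monte Carlo (SAMC) estimate the masses of $m$ subregions of a sample space. They are meant for rugged landscapes, where the underlying Markov chain may need exponential time to mix, and convergence theorems do not say what a feasible run then computes. We answer this question for a version of SAMC with restarts. We assume a computable Hastings ratio, exact draws from one base distribution, and known upper bounds on the masses. We assume nothing about mixing, irreducibility or compactness.

At effort level $n$ the algorithm uses $O(nm^2R)$ proposals on average, up to logarithmic factors, where $e^{-R}$ is the smallest mass to be resolved. Above that resolution its estimates are lower confidence bounds. With probability at least $9/10$ they include, up to a factor $1-1/n$, all the mass that cannot be cut off at Dirichlet cost $1/n$ under the estimated weights.

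A converse holds for black-box algorithms that allocate their proposals according to working values of the subregion masses, such as suitably stopped sequential Monte Carlo and multilevel splitting. Let $n$ be a constant multiple of such an algorithm's budget per subregion. On every landscape, with probability at least $9/10$, restarted SAMC either matches the lower bound that the algorithm certifies for a mass, to relative error $O(n^{-1/2})$, or exceeds one of its working values. A five-state example shows that SAMC without restarts has no such guarantee.

**Keywords:** Density of States; Importance Sampling; Instance Optimality; Metastability; Model Selection; Stochastic Approximation; Wang-Landau Algorithm.

## 1 Introduction

Suppose that a non-negative function $\psi$ is given on a sample space $\mathcal X$, that $\mathcal X$ is divided into subregions $E_1,\dots,E_m$, and that we want the masses

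$$g_i=\int_{E_i}\psi(x)\,dx,\qquad i=1,\dots,m. \tag{1}$$

Depending on the partition, these are a density of states, the probabilities of rare events, or the marginal likelihoods of competing models. They often differ by hundreds of orders of magnitude.

Wang and Landau (2001) estimate them by penalizing each subregion whenever it is visited. Liang, Liu and Carroll (2007) turned this device into a stochastic approximation scheme and proved its convergence. Their scheme keeps a vector $\theta_t$ of logarithmic estimates, and uses gains $\gamma_t$ and desired frequencies $\pi_i$.

*The SAMC algorithm:*

(a) Move from $x_t$ to $x_{t+1}$ by one Metropolis-Hastings (MH) step for the density proportional to $\psi(x)e^{-\theta_{ti}}$ on $E_i$.

(b) Add $\gamma_{t+1}\{I(x_{t+1}\in E_i)-\pi_i\}$ to the $i$th coordinate of $\theta_t$, for every $i$.

Later theory has followed two lines. The first is asymptotic. Atchadé and Liu (2010) and Fort *et al* (2015) prove convergence under ergodicity conditions, Jacob and Ryder (2014) show that a flat histogram is eventually reached, and Tan (2017) and Predescu *et al* (2021) study asymptotic variances. The second line obtains quantitative bounds from additional structure. Fort *et al* (2014) compute exit times in a three-state model. For other estimators, Harris and Kolmogorov (2020) and Guo *et al* (2026) assume access to samples at every temperature, and Lee, Santana-Gijzen and Weare (2026) bound sampling costs through log-Sobolev constants.

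These results leave out the case that motivates the method. Its advertised merit is that local energy minima do not trap it, so it is applied where mixing is unknown or slow. For spin glasses, Dayal *et al* (2004) observed exponential tunneling times even with the exact weights. A feasible run on such a landscape is far from its limit. What has the run computed, and could another algorithm with the same moves have done better?

In this paper we answer both questions for a version of SAMC that is repeatedly restarted from an easy distribution. Under conditions (C1)–(C3) of Section 2, none of which concerns mixing, we prove the following.

1. In polynomial time, the algorithm returns estimates that lie, with high probability and up to a chosen resolution, between the *accessible* masses and the true masses. Accessible mass is defined by a variational formula. In particular, the estimates account for nearly all of a set that the restarted chain with the estimated weights rarely leaves.

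2. Each estimate is nearly an upper bound for the corresponding mass in a second landscape, which a broad class of algorithms cannot tell from the true one. Hence the algorithm matches any lower bound certified by a member of that class, unless it finds more mass in some subregion than that member allowed for. The competitor need not be accurate, and the cost is linear in its budget.

To our knowledge, these are the first finite-time guarantees for a flat-histogram method that apply to arbitrary landscapes. The closest ideas concern a single given chain. Local graph partitioning (Andersen, Chung and Lang, 2006) uses the fact that a restarted walk either spreads out or reveals a sparse cut, and Liu *et al* (2024) draw conclusions from the small Dirichlet form of a chain that has not mixed. Here the chain is not given. Its weights range over an exponential scale, and they have to be learned from runs that do not mix.

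Section 2 presents the algorithm and its guarantee, and Section 3 gives two examples. Section 4 treats importance sampling and the comparison with other algorithms. Section 5 treats model selection, and Section 6 discusses limitations. The formal statements and their proofs are in the Appendix.

## 2 Restarted Stochastic Approximation Monte Carlo

Write $\mu(dx)=\psi(x)dx$ and $\mu(h)=\int h\,d\mu$. Any finite measure $\mu$ on any measurable space is allowed, and subregions may be empty. Let $J(x)$ be the index of the subregion containing $x$, and let $Q$ be a proposal kernel. We assume three conditions.

**(C1)** The Hastings ratio is known. That is, we can evaluate a function $r>0$ with $r(x,y)r(y,x)=1$ and $\mu(dy)Q(y,dx)=r(x,y)\mu(dx)Q(x,dy)$.

**(C2)** For a known function $b:\mathcal X\to[0,1]$, the measure $\rho=b\mu$ is a probability distribution from which we can draw.

**(C3)** The masses are scaled so that $g_i\le1$ for all $i$.

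For a density of states or a rare event, $\mu=\rho$ is the uniform or null distribution, $b\equiv1$, and (C3) is automatic. A *call* is one draw from $\rho$ or from $Q(x,\cdot)$.

For a vector $c\in(0,\infty)^m$ of working masses, let $\nu_c(dx)=\mu(dx)/c_{J(x)}$. Let $K_c$ be the MH kernel for $\nu_c$. It accepts a proposal with probability $\min\{1,r(x,y)c_{J(x)}/c_{J(y)}\}$.

*A tour with working masses $c\in(0,1]^m$:*

(a) Draw $x_0$ from $\rho$.

(b) For $t=1,2,\dots$, draw $x_t$ from $K_c(x_{t-1},\cdot)$, and then end the tour with probability $\kappa(x_t)=b(x_t)c_{J(x_t)}$.

Let $T$ be the last index. A *capped* tour ends at $\min(T,\ell)$ instead. For a capped tour, put

$$N_i=\sum_{t=1}^{\min(T,\ell)}I(x_t\in E_i),\qquad Y(h)=\sum_{t=1}^{\min(T,\ell)}h(x_t)\,c_{J(x_t)}.$$

The user chooses an integer effort level $n\ge1000$, a resolution $e^{-R}$ with $R\ge1$, and $\delta\in(0,1/2)$. The user also chooses a list $\mathcal H$ of $M$ bounded non-negative functions, which includes the $m$ indicators $1_{E_i}$. Set

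$$\ell=10240\,mn,\quad a=\log_2(6m/\delta),\quad\gamma=1/(a\ell),\quad k_0=\lceil2aR\ell\rceil,$$

$$B=\lceil13\log(2M/\delta)\rceil,\qquad s=\lceil64\,n\log(20MB)\rceil.$$

*The restarted SAMC algorithm:*

(a) Set $\theta_0=0$ and draw $k^*$ uniformly from $\{k_0,\dots,2k_0-1\}$. For $k=0,\dots,k^*-1$, run a capped tour with working masses $e^{\theta_k}$, and let $\theta_{k+1,i}$ be the projection of $\theta_{ki}+\gamma(N_i-1)$ onto $[-R,0]$.

(b) Freeze $c=e^{\theta_{k^*}}$. Make $B$ independent runs, each consisting of $s$ independent capped tours. Let $S_j(h)$ be the sum of $Y(h)$ over run $j$.

(c) For $h\in\mathcal H$ and $i=1,\dots,m$, return

$$\hat\mu(h)=\min_{j\le B}\frac{S_j(h)}{s+1},\qquad \hat g_i=\min\bigl[1,\ \max\{c_i/8,\ \hat\mu(1_{E_i})\}\bigr]. \tag{2}$$

**Remark:** Step (a) is the SAMC recursion for a flat histogram, with a tour in place of a single MH step. Adapting at regeneration times is due to Gilks, Roberts and Sahu (1998), and the tours resemble the artificial atom of Brockwell and Kadane (2005). That non-negative unbiased estimators give stochastic lower bounds is well known; see Grosse, Ghahramani and Adams (2015). The minimum in (2) relies on an inequality of Feige (2006).

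To describe the output, consider the symmetric measure of accepted moves,

$$F_c(dx,dy)=\min\Bigl\{\frac1{c_{J(x)}},\frac{r(x,y)}{c_{J(y)}}\Bigr\}\,\mu(dx)Q(x,dy).$$

A *cut-off* is a measurable function $\varphi:\mathcal X\to[0,1]$. Its *Dirichlet cost* is

$$\mathcal E_c(\varphi)=D_c(\varphi)+\rho\{(1-\varphi)^2\},\qquad D_c(\varphi)=\frac12\int\{\varphi(x)-\varphi(y)\}^2F_c(dx,dy).$$

For the indicator of a set $A$, this is $F_c(A\times A^c)+\rho(A^c)$. A cheap cut-off therefore keeps the base distribution and discards only what lies behind a bottleneck. The *accessible mass* of $h$ at level $n$ is

$$G_n(h;c)=\inf\{\mu(h\varphi^2):\ \mathcal E_c(\varphi)\le1/n\}. \tag{3}$$

It is non-decreasing in $n$ and non-increasing in each $c_j$.

Put $g_i^+=\max(g_i,e^{-R})$. Theorem A.1 states that the algorithm makes $O(nm^2R)$ calls on average, up to logarithmic factors, and that

$$(1-1/n)\,G_n(1_{E_i};\hat g)\ \le\ \hat g_i\ \le\ g_i^+,\qquad i=1,\dots,m. \tag{4}$$

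The upper bounds hold together with probability at least $1-\delta$, and the lower bounds with probability at least $9/10$. On the same events, $(1-1/n)G_n(h;\hat g)\le\hat\mu(h)\le\mu(h)$ for all $h\in\mathcal H$.

The left side of (4) uses $\hat g$ rather than $g$, which makes the statement stronger. Suppose that most of a subregion is hidden. The exact weights then give almost no weight to its reachable part, and they block any route through that part. The estimated weights keep such routes open.

Three points help in applying (4).

• *What can be missed.* Let $0<\epsilon\le1/4$. When the lower bounds in (4) hold, Corollary A.1 gives a set $A$ with $\hat g_i\ge(1-4\epsilon-2/n)\mu(A\cap E_i)$ for all $i$, such that an uncapped tour with working masses $\hat g$ visits $A^c$ with probability at most $4m/(\epsilon\sqrt n)$. Thus mass is lost only in regions that are hard to enter.

• *One good route suffices.* For a probability measure $\lambda$, let $\tau(\lambda)$ be the least constant, possibly infinite, such that $\{\lambda(1-\varphi)\}^2\le\tau(\lambda)\,\mathcal E_{g^+}(\varphi)$ for all cut-offs. This is an effective resistance between $\lambda$ and the base distribution, so any part of the landscape can be ignored in bounding it. Suppose that $h\mu\ge w\lambda$ for a number $w\ge0$. Since $\varphi^2\ge1-2(1-\varphi)$, and $G_n(h;\hat g)\ge G_n(h;g^+)$ when $\hat g\le g^+$, we have

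$$\hat\mu(h)\ge w\bigl\{1-1/n-2\sqrt{\tau(\lambda)/n}\bigr\} \tag{5}$$

with probability at least $9/10-\delta$. For $h=1_{E_i}$ the same bound holds for $\hat g_i$.

• *Raising the probability.* Repeat the whole algorithm $q$ times and take the maximum of each output. By the monotonicity of $G_n$ in $c$, the two probabilities become at least $1-q\delta$ and $1-10^{-q}$.

## 3 Two Demonstration Examples

**Example 1.** This example shows why we restart. Let $k\ge1$, and take the five states in Table 1. The proposal moves left or right with probability $1/2$ each, staying put when it would leave the space. The base distribution is the point mass at state 3.

| $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\psi(x)$ | $e^{-2k}$ | $e^{-3k}$ | $1$ | $e^{-3k}$ | $e^{-k}$ |
| subregion | $E_3$ | $E_3$ | $E_1$ | $E_2$ | $E_3$ |

Table 1: A landscape with a trap of negligible mass.

Under every choice of weights, the chain leaves state 1 with probability $e^{-k}/2$ per step. So no choice of weights gives rapid mixing.

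Run the original SAMC algorithm from state 3, with $\theta_0=0$, uniform $\pi$ and arbitrary gains. Until the chain first moves, $E_2$ and $E_3$ have equal weights. Its first move is therefore to state 2 with probability $1/2$, and the next step takes it to state 1 with probability $1/2$. With probability at least $1/4-te^{-k}$, the first $t$ iterations visit neither state 4 nor state 5. Such a run carries no information about $\psi(5)$, which makes up nearly all of $g_3$.

Now run restarted SAMC with $R=3k$. The flows $F_g$ across the edges $\{3,4\}$ and $\{4,5\}$ are $1/2$ and at least $1/4$. By the Cauchy-Schwarz inequality, the point masses at states 3, 4 and 5 have $\tau\le1+2+4=7$. By (5), with probability at least $9/10-\delta$ all three masses are estimated with relative error at most $6/\sqrt n+e^{-k}$. For fixed $\delta$ the expected number of calls is $O(kn)$.

**Example 2.** This is a discrete form of the witch's hat discussed by Liang, Liu and Carroll (2007). Let $\mu=\rho$ be uniform on $\{0,1\}^k$, and let $Q$ flip a random coordinate. Call the origin the peak and its complement the brim.

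First take the brim and the peak as $E_1$ and $E_2$. If $c_1\ge1/2$, the indicator of the brim has Dirichlet cost at most $3\cdot2^{-k}$. The accessible mass of the peak is then zero for $n\le2^k/3$. This reflects a real obstacle. The algorithm follows simple random walks until it meets the peak, and it meets the peak within $t$ calls with probability at most $t2^{-k}$.

Next partition by Hamming weight, with $m=k+1$ and $R=k$. The flow $F_g$ from shell $j$ to shell $j+1$ is uniform over the edges between them, and its total is $\min(k-j,j+1)/k\ge1/k$. Let $f=1-\varphi$, and let $f_j$ be the mean of $f$ on shell $j$. Then

$$f_0\le\rho(f)+\sum_{j<k}|f_j-f_{j+1}|\le\{(1+k^2)\,\mathcal E_g(\varphi)\}^{1/2}.$$

So $\tau\le1+k^2$ for the peak, and its mass is estimated in polynomial time. Accessibility depends on the partition, and a comparison with other algorithms has to respect this.

## 4 Use of Restarted SAMC in Importance Sampling

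Let the target be $p=h\mu/\mu(h)$, for example with $h=e^{-U}$ for an energy $U$ bounded below. To estimate $p(f)$ for $0\le f\le1$, include $h$ and $hf$ in $\mathcal H$. Put $\epsilon=1/n+2\sqrt{\tau(p)/n}$, and suppose that $\epsilon<1$. Every cut-off satisfies $\mu(hf\varphi^2)\ge\mu(hf)-2\mu\{h(1-\varphi)\}$. Hence, with probability at least $9/10-\delta$, each of $\hat\mu(h)$ and $\hat\mu(hf)$ lies below its true value by at most $\epsilon\mu(h)$, and

$$\bigl|\hat\mu(hf)/\hat\mu(h)-p(f)\bigr|\le\epsilon/(1-\epsilon).$$

We now ask whether another importance sampler could do better. Fix $\mathcal X$, the partition, $r$ and $b$. An *instance* is a pair $(\mu,Q)$ satisfying (C1) and (C2) with these $r$ and $b$. A *black-box algorithm* interacts with the instance only through calls. It may propose from any point it likes, remember everything, evaluate fixed functions such as $r$ and $U$, and use any estimator. As in Kong *et al* (2003), the dominating measure is treated as unknown.

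The algorithm is *valid* for $h$ if, on every instance, its output is at most $\mu(h)$ with probability at least $3/4$. It *certifies* the number $v$ on a given instance if it is valid and its output there is at least $v$ with probability at least $3/4$. It may be tuned to that instance.

The algorithm has *budget* $(n',c)$ if, on every instance, it makes at most $n'$ draws from $\rho$ on average and

$$E\{\text{number of proposals made from points of }A\}\le n'\,\nu_c(A)\quad\text{for all measurable }A. \tag{6}$$

Thus it allocates at most $n'$ proposals to each subregion, on the working assumption that $E_i$ has mass $c_i$. By Lemma A.1, $n'$ tours with fixed working masses $c$ have this budget.

Sequential Monte Carlo gives a less obvious example. Let $b\equiv1$, and let the bridging distributions be proportional to $w_k\mu$, where $w_k$ takes the constant value $w_{ki}$ on $E_i$. At stage $k$ the particles are reweighted, resampled, and moved by a fixed number of MH steps. Multilevel splitting is the case where the $w_k$ are indicators. Let $\hat Z_k$ be the running estimate of $\mu(w_k)$, and let $\eta$ be the empirical measure of the particles before any one of the MH steps of stage $k$. The unbiasedness property (Del Moral, 2004) gives $E\{\hat Z_k\eta(A)\}\le\mu(w_k1_A)$ on every instance.

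Stop the run, with output zero, as soon as $\hat Z_k<\frac12\sum_iw_{ki}c_i$. Then $E\{\eta(A);\text{not stopped}\}\le2\nu_c(A)$. So a scheme with $n'$ scheduled calls in all, possibly spread over independent runs, has budget $(2n',c)$. Stopping is rare if $c$ agrees with the scheme's own running estimates, whether or not those estimates are right. If $\log w_k$ varies by at most $\Delta$ within subregions, as in tempering with an energy partition, take $w_{ki}=\inf_{E_i}w_k$. The budget is then $(2e^\Delta n',c)$.

Suppose that an algorithm with budget $(n',c)$ certifies $v$ for $g_i$. Theorem A.3 states that restarted SAMC with $n\ge\max(1000,500n')$ satisfies, with probability at least $9/10$,

$$\hat g_i\ge\frac{v}{1+6/\sqrt n}\qquad\text{or}\qquad\hat g_j>c_j\ \text{ for some }j. \tag{7}$$

Restarted SAMC is not told $c$ or anything else about the competitor, apart from a bound on $n'$.

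If $c\ge g^+$, the second alternative has probability at most $\delta$, and the competitor is simply matched. In general, budget $(n',c)$ is the same as budget $(\Lambda n',\Lambda c)$ with fewer base draws, for any $\Lambda\ge1$. So at $\Lambda$ times the cost, the second alternative becomes $\hat g_j>\Lambda c_j$. When $c_j\ge e^{-R}$, this shows at confidence level $1-\delta$ that the competitor's working value for $g_j$ is too small by more than a factor $\Lambda$.

## 5 Use of Restarted SAMC in Model Selection Problems

Let $E_i$ be the parameter space of model $i$. Suppose that model 1 has a known marginal likelihood and a posterior that can be sampled, as with a conjugate or null model. On $E_1$, let $\mu$ be that posterior, and take $b=1_{E_1}$. On every other $E_i$, let $\mu$ be prior times likelihood, divided by a known upper bound for the marginal likelihood. Then (C2) and (C3) hold, and $g_i$ is a known multiple of the Bayes factor of model $i$ against model 1.

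Suppose that there is a sequence of distinct models $1=i_0,i_1,\dots,i_d=i$, each of mass at least $e^{-R}$, with two properties.

(a) Within each of these models, the MH chain that rejects all moves to other models has spectral gap at least $1/t$.

(b) With equal weight on consecutive models, the stationary probability of a jump is at least $u$. That is, $F_{g^+}(E_{i_{k-1}}\times E_{i_k})\ge u$.

Let $\mu_k$ be the posterior of model $i_k$, and let $f=1-\varphi$. Let $D_k$ be the part of $D_{g^+}(\varphi)$ that comes from moves within model $i_k$, and let $D_k'$ be the part from moves between $i_{k-1}$ and $i_k$. The restriction of $F_{g^+}$ to $E_{i_{k-1}}\times E_{i_k}$ has marginals bounded by $\mu_{k-1}$ and $\mu_k$. The triangle inequality in its $L^2$ space gives

$$\sqrt u\,|\mu_k(f)-\mu_{k-1}(f)|\le\sqrt{tD_{k-1}}+\sqrt{tD_k}+\sqrt{D_k'}.$$

Sum over $k$, add $\mu_0(f)\le\rho(f^2)^{1/2}$, and apply the Cauchy-Schwarz inequality. This yields

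$$\tau(\mu_d)\le1+\{4t(d+1)+d\}/u.$$

By (4) and (5), with probability at least $9/10-\delta$ the Bayes factor of model $i$ is estimated with relative error at most $1/n+2\sqrt{\tau(\mu_d)/n}$.

The user does not need to know the sequence, and the other models may be arbitrarily multimodal. They affect the cost only through their number. The original algorithm lacks this protection: in Example 1, a trap in $E_3$ keeps it away from $E_2$, although $E_2$ is adjacent to the base model.

## 6 Discussion

With restarts, the belief that SAMC is not trapped by local minima becomes a theorem. In polynomial time the algorithm recovers the accessible mass, and no algorithm with a comparable budget at the estimated weights can certify appreciably more.

There are four limitations. First, the theorems concern the restarted algorithm, and Example 1 shows that they fail for the original one. Second, a run does not reveal whether hidden mass exists, so two-sided accuracy requires information such as a bound on $\tau$. Third, condition (6) cannot be replaced by a bound on the number of calls, because in Example 2 a finer partition is exponentially better than a coarse one. We make no claim about methods that violate (6), as annealed importance sampling or parallel tempering from a cold start may do. Fourth, the constants were chosen for ease of proof, and we do not know whether the factor $m^2R$ is necessary.

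## Appendix: Theoretical Results on Restarted SAMC

Part I states the theorems, part II recalls a published inequality, and part III contains the proofs.

### I. Three Theorems for Restarted SAMC

**Theorem A.1** *Assume (C1)–(C3), and run restarted SAMC with the parameters of Section 2.*

*(i) The expected number of calls is at most $Cnm\{mR\log(6m/\delta)+\log^2(6M/\delta)\}$, where $C$ is a universal constant.*

*(ii) With probability at least $1-\delta$, we have $\hat g_i\le g_i^+$ for all $i$ and $\hat\mu(h)\le\mu(h)$ for all $h\in\mathcal H$.*

*(iii) With probability at least $9/10$, we have $\hat g_i\ge(1-1/n)G_n(1_{E_i};\hat g)$ for all $i$ and $\hat\mu(h)\ge(1-1/n)G_n(h;\hat g)$ for all $h\in\mathcal H$.*

**Corollary A.1** *On the event in (iii), for every $\epsilon\in(0,1/4]$ there is a set $A$ such that $\hat g_i\ge(1-4\epsilon-2/n)\mu(A\cap E_i)$ for all $i$, and an uncapped tour with working masses $\hat g$ visits $A^c$ with probability at most $4m/(\epsilon\sqrt n)$.*

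Write $\|h\|_c=\sup_xh(x)c_{J(x)}$, so that $\|1_{E_i}\|_c\le c_i$.

**Theorem A.2** *Let $(\mu,Q)$ be an instance, $n\ge1000$ and $c\in(0,1]^m$. Let $h\ge0$ be bounded, and let $L\ge(1-1/n)G_n(h;c)$. There is an instance $(\mu',Q')$ such that*

$$\mu'(h)\le L+6n^{-1/2}\max(L,\|h\|_c),$$

*and such that, for every black-box algorithm with budget $(n',c)$, the laws of its output on the two instances differ by at most $10\sqrt{n'/n}$ in total variation.*

**Theorem A.3** *Assume (C1)–(C3). Suppose that a black-box algorithm with budget $(n',c)$ certifies $v$ for a function $h\in\mathcal H$ on the given instance. Run restarted SAMC with $n\ge\max(1000,500n')$. On the event in Theorem A.1(iii), either $\hat g_j>c_j$ for some $j$, or*

$$v\le\hat\mu(h)+6n^{-1/2}\max\{\hat\mu(h),\|h\|_{\hat g}\}.$$

*For $h=1_{E_i}$, the last inequality may be replaced by $v\le(1+6n^{-1/2})\hat g_i$.*

### II. An Existing Result on Sums of Non-negative Variables

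**Theorem A.4** (Feige, 2006, Theorem 1) *Let $Z_1,\dots,Z_s$ be independent non-negative random variables with means at most 1. Then $P(\sum_jZ_j<\sum_jEZ_j+1)\ge1/13$.*

We also use the standard facts that $K_c$ is reversible for $\nu_c$ and that $D_c(f)=\nu_c\{f(f-K_cf)\}$ for bounded $f$. Jensen's inequality gives $\nu_c\{(f-K_cf)^2\}\le2D_c(f)$. Finally, $\kappa\nu_c=\rho$, so $\rho\le\nu_c$ whenever $c\in(0,1]^m$.

### III. Proofs

The first lemma is the inequality form of Kac's formula.

**Lemma A.1** *For a tour with working masses $c$, the expected occupation measures of $(x_1,\dots,x_T)$ and of $(x_0,\dots,x_{T-1})$ are both at most $\nu_c$. In particular, $ET<\infty$, $EN_i\le g_i/c_i$ and $EY(h)\le\mu(h)$.*

PROOF: Let $O_t$ be the expected occupation measure of $x_1,\dots,x_{\min(T,t)}$, with $O_0=0$. Then $O_{t+1}=\{\rho+(1-\kappa)O_t\}K_c$. If $O_t\le\nu_c$, the measure in braces is at most $\kappa\nu_c+(1-\kappa)\nu_c=\nu_c$, and hence $O_{t+1}\le\nu_c$. Let $t\to\infty$. The measure in braces increases to the expected occupation measure of $(x_0,\dots,x_{T-1})$. □

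The next lemma is the main step. It bounds the lower tail of a sum of tours by the accessible mass, with no condition on their variance.

**Lemma A.2** *Let $c\in(0,1]^m$ and $N>1$, and let $h\ge0$ be bounded. Suppose that $P(T>\ell)\le1/(8N)$. If $S$ is the sum of $Y(h)$ over $s$ independent capped tours, then*

$$P\{S<s\,G_N(h;c)\}\le e^{-s/(8N)}.$$

PROOF: Drop the subscript $c$. Put $H(x)=h(x)c_{J(x)}$, so that $H\nu=h\mu$, and let $Y_\infty=\sum_{t=1}^TH(x_t)$ be the uncapped sum. Fix $y>0$. Define a cut-off by

$$\varphi(x)=E(e^{-yY_\infty}\mid x_1=x),$$

where $T$ and $Y_\infty$ are allowed to be infinite. Then $Ee^{-yY_\infty}=\rho(K\varphi)$, and conditioning on one step gives $e^{yH}\varphi=\kappa+(1-\kappa)K\varphi$. With $f=1-\varphi$, this reads

$$(\varphi-K\varphi)+(e^{yH}-1)\varphi=\kappa\,Kf.$$

Multiply by $\varphi=1-f$ and integrate against $\nu$. Since $\rho(Kf)=1-Ee^{-yY_\infty}$, we obtain

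$$1-Ee^{-yY_\infty}=D(\varphi)+\rho(f\,Kf)+\nu\{(e^{yH}-1)\varphi^2\}.$$

The last term is at least $y\mu(h\varphi^2)$. Since $\rho\le\nu$,

$$\rho(f\,Kf)\ge\rho(f^2)-\{2\rho(f^2)D(\varphi)\}^{1/2}\ge\rho(f^2)-\mathcal E(\varphi)/\sqrt2.$$

As $1-1/\sqrt2>1/4$, it follows that

$$1-Ee^{-yY_\infty}\ge y\,\mu(h\varphi^2)+\mathcal E(\varphi)/4. \tag{8}$$

We choose $y$ by duality. For $\eta\ge0$, let $\Gamma(\eta)$ be the infimum of $\mu(h\varphi^2)$ over cut-offs with $\mathcal E(\varphi)\le\eta$. Both functionals are convex in $\varphi$, so $\Gamma$ is convex. It is also finite and non-increasing, and $\Gamma(1)=0$ because $\mathcal E(0)=1$.

Put $G=\Gamma(1/N)$. If $G=0$, there is nothing to prove. Otherwise $\Gamma$ has a supporting line at $1/N$ with strictly negative slope, which we write as $-1/(4y)$. For this $y$, every cut-off satisfies

$$y\,\mu(h\varphi^2)+\mathcal E(\varphi)/4\ge yG+1/(4N).$$

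Combining this with (8) and the hypothesis on the cap gives

$$Ee^{-yY(h)}\le Ee^{-yY_\infty}+P(T>\ell)\le1-yG-\frac1{8N}\le\exp\Bigl(-yG-\frac1{8N}\Bigr).$$

Markov's inequality applied to $e^{-yS}$ completes the proof. □

The recursion in step (a) need not converge. The next lemma gives the only two properties of it that we use.

**Lemma A.3** *Let $c=e^{\theta_{k^*}}$, and let $\Lambda(c)$ be the mean length of a capped tour with working masses $c$. Then*

$$P(c_i>8g_i^+\text{ for some }i)\le\delta/2,\qquad E\Lambda(c)\le8m.$$

*The expected number of proposals in step (a) is at most $8mk_0$.*

PROOF: Continue the recursion for $2k_0$ tours, independently of $k^*$. Fix $i$, and put $w_k=g_i^+e^{-\theta_{ki}}$ and $V_k=w_k^{-a}$. By Lemma A.1, the conditional mean of $N_i$ in tour $k$ is at most $w_k$.

Before projection, the update multiplies $V_k$ by $e^{(N_i-1)/\ell}$. Projection at $0$ lowers the result. Projection at $-R$ raises $\theta$ by at most $\gamma$ and leads to a value $V_{k+1}\le1$, so it raises the result by at most $a\gamma=1/\ell$. Since $N_i\le\ell$, we have $e^{N_i/\ell}\le1+2N_i/\ell$. Therefore

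$$E(V_{k+1}\mid\theta_k)\le e^{-1/\ell}V_k(1+2w_k/\ell)+1/\ell.$$

Separating the cases $w_k\le1/4$ and $w_k>1/4$, and using $a\ge1$, gives $w_kV_k\le V_k/4+4^{a-1}$. Hence

$$EV_{k+1}\le e^{-1/(2\ell)}EV_k+\frac{3\cdot4^a}{4\ell}.$$

Now $V_0\le e^{aR}$ and $1-e^{-1/(2\ell)}\ge3/(8\ell)$. So for $k\ge k_0$,

$$EV_k\le e^{aR-k/(2\ell)}+2\cdot4^a\le3\cdot4^a.$$

Thus $P(c_i>8g_i^+)=P(V_{k^*}>8^a)\le3\cdot2^{-a}=\delta/(2m)$. A union bound proves the first claim.

For the other claims, note that projection at $0$ can occur only if $\theta_{ki}>-\gamma\ell\ge-1$, and that it removes at most $\gamma N_i$. Therefore

$$\theta_{k+1,i}-\theta_{ki}\ge\gamma(N_i-1)-\gamma N_iI(\theta_{ki}>-1).$$

The left side sums over the $2k_0$ tours to a non-positive number. By Lemma A.1 and (C3), $E\{N_iI(\theta_{ki}>-1)\}\le e$ in each tour. So the expected total of $N_i$ is at most $2k_0(1+e)\le8k_0$. Summing over $i$, the expected total length of the $2k_0$ tours is at most $8mk_0$. Averaging over the last $k_0$ tours gives $E\Lambda(c)\le8m$. □

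**Proof of Theorem A.1.** By Lemma A.3, the expected number of calls is at most $2k_0+8mk_0+Bs(1+8m)$. This gives (i).

For (ii), condition on $c$ and fix $h\in\mathcal H$. If $\mu(h)=0$, then $\hat\mu(h)=0$ almost surely. Otherwise the variables $Y(h)/\mu(h)$ have mean at most 1, by Lemma A.1. By Theorem A.4, each run satisfies $S_j(h)<(s+1)\mu(h)$ with probability at least $1/13$. Hence

$$P\{\hat\mu(h)>\mu(h)\}\le(12/13)^B\le\delta/(2M).$$

A union bound, Lemma A.3 and (2) give (ii).

For (iii), Markov's inequality shows that $\Lambda(c)\le160m$ with probability at least $19/20$. For such $c$,

$$P(T>\ell\mid c)\le\Lambda(c)/\ell\le1/(64n).$$

Apply Lemma A.2 with $N=8n$. Outside an event of conditional probability at most $MBe^{-s/(64n)}\le1/20$, we have $S_j(h)\ge sG_{8n}(h;c)$ for all $j$ and $h$.

By (2), $\hat g\ge c/8$. So $\mathcal E_{\hat g}\le8\mathcal E_c$, and hence $G_{8n}(h;c)\ge G_n(h;\hat g)$. Since $s/(s+1)\ge1-1/n$, the bound for $\hat\mu(h)$ follows. The bound for $\hat g_i$ follows from (2), because $G_n(1_{E_i};\hat g)\le g_i\le1$. □

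**Proof of Corollary A.1.** We use the level-set argument behind Cheeger's inequality. Since $\hat g_i>0$, there are cut-offs $\varphi_i$ with $\mathcal E_{\hat g}(\varphi_i)\le1/n$ and $(1-2/n)\mu(1_{E_i}\varphi_i^2)\le\hat g_i$. Their minimum $\varphi$ satisfies $\mathcal E_{\hat g}(\varphi)\le m/n$.

For $t\in[1-2\epsilon,1-\epsilon]$, let $A_t=\{\varphi>t\}$. Then $\rho(A_t^c)\le m/(n\epsilon^2)$, and

$$\hat g_i\ge(1-2/n)(1-2\epsilon)^2\mu(A_t\cap E_i)\ge(1-4\epsilon-2/n)\mu(A_t\cap E_i).$$

Also $\nu_{\hat g}(\varphi>1/2)\le4\nu_{\hat g}(\varphi^2)\le9m$. The first marginal of $F_{\hat g}$ is at most $\nu_{\hat g}$, so the Cauchy-Schwarz inequality gives

$$\int_{1-2\epsilon}^{1-\epsilon}F_{\hat g}(A_t\times A_t^c)\,dt\le\int_{\varphi(x)>1/2}\{\varphi(x)-\varphi(y)\}_+\,F_{\hat g}(dx,dy)\le\{9mD_{\hat g}(\varphi)\}^{1/2}\le\frac{3m}{\sqrt n}.$$

Choose $A=A_t$ with $F_{\hat g}(A\times A^c)\le3m/(\epsilon\sqrt n)$. By Lemma A.1, this flow bounds the expected number of moves from $A$ to $A^c$ in a tour. So the tour visits $A^c$ with probability at most $m/(n\epsilon^2)+3m/(\epsilon\sqrt n)$. This is at most $4m/(\epsilon\sqrt n)$ if $\epsilon\sqrt n\ge1$, and otherwise the claimed bound is trivial. □

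For the converse we need a subadditivity property of the squared Hellinger distance $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Bounds of this kind are known (Jayram, 2009), and we include a proof of the form that we use.

**Lemma A.4** *Suppose that an algorithm halts almost surely on two instances, and that the law of each possible call on the second is absolutely continuous with respect to its law on the first. Let $d_t^2$ be the squared Hellinger distance between these two laws for the $t$th call, and let $\beta=E'\sum_td_t^2$, where $E'$ refers to the second instance. Then the laws of the output differ by at most $2\sqrt\beta+5\beta$ in total variation.*

PROOF: Let $\xi_t^{-2}$ be the density of the second law with respect to the first, evaluated at the answer to call $t$. After halting, set $\xi_t=1$ and $d_t=0$. Given the past, including the algorithm's own randomness,

$$E'(\xi_t-1\mid\text{past})=-d_t^2/2,\qquad E'\{(\xi_t-1)^2\mid\text{past}\}\le d_t^2.$$

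Take all sums and products over $t\le t_0$. The martingale $Z=\sum(\xi_t-1+d_t^2/2)$ satisfies $E'Z^2\le\beta$. We claim that

$$\Bigl(1-\prod\xi_t^2\Bigr)_+\le2|Z|+\sum d_t^2+4\sum(\xi_t-1)^2.$$

If some $\xi_t<1/2$, the last term is at least 1. Otherwise the claim follows from $1-\prod\xi_t^2\le-2\sum\log\xi_t$ and from $\log\xi\ge(\xi-1)-(\xi-1)^2$ for $\xi\ge1/2$.

For an event $A$ determined by the first $t_0$ calls, we have $P(A)\ge E'(1_A\prod\xi_t^2)$. Hence $P'(A)-P(A)\le2\sqrt\beta+5\beta$. Let $t_0\to\infty$. □

**Proof of Theorem A.2.** We multiply the measure $\mu(dx)Q(x,dy)$ by a symmetric function, which leaves the Hastings ratio unchanged. Small perturbations of this type appear in Greenwood and Wefelmeyer (1999). Ours may delete almost all of a subregion.

Put $\epsilon=n^{-1/2}\le0.032$ and $W=\max(L,\|h\|_c)$. We may assume that $W>0$, since otherwise $h\equiv0$. As $(1-\epsilon^2)^{-1/2}<1+0.02\epsilon$, there is a cut-off $\varphi$ with

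$$\mathcal E_c(\varphi)\le\epsilon^2,\qquad\mu(h\varphi^2)^{1/2}\le\sqrt L+0.02\,\epsilon\sqrt W.$$

• *Construction.* Let

$$\alpha(x,y)=\frac{r(x,y)c_{J(x)}}{c_{J(y)}+r(x,y)c_{J(x)}},\qquad\Phi(x,y)=\{1-\alpha(x,y)\}\varphi(x)+\alpha(x,y)\varphi(y).$$

Here $\alpha$ is Barker's acceptance probability, and $\Phi$ is the average used in waste recycling (Delmas and Jourdain, 2009). Since $\alpha(x,y)+\alpha(y,x)=1$, the function $\Phi$ is symmetric. The measure $\tilde F=\alpha(x,y)\nu_c(dx)Q(x,dy)$ is symmetric and at most $F_c$. Therefore

$$\int\{\Phi(x,y)-\varphi(x)\}^2\nu_c(dx)Q(x,dy)=\int\alpha\,\{\varphi(y)-\varphi(x)\}^2d\tilde F=\frac12\int\{\varphi(y)-\varphi(x)\}^2d\tilde F\le D_c(\varphi). \tag{9}$$

Let $\chi(x)=\{\int\Phi(x,y)^2Q(x,dy)\}^{1/2}$ and $z=\rho(\chi^2)$. The triangle inequality in $L^2\{Q(x,\cdot)\}$ and (9) give

$$\nu_c\{(\chi-\varphi)^2\}\le D_c(\varphi). \tag{10}$$

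Since $\rho\le\nu_c$, it follows that $\rho\{(1-\chi)^2\}\le2\mathcal E_c(\varphi)\le2\epsilon^2$. So $\sqrt z\ge1-\sqrt2\,\epsilon$, which gives $z\ge0.9$ and $z^{-1/2}\le1+1.5\epsilon$. Define

$$\mu'=\chi^2\mu/z,\qquad Q'(x,dy)=\Phi(x,y)^2Q(x,dy)/\chi(x)^2,$$

with $Q'(x,\cdot)=Q(x,\cdot)$ where $\chi(x)=0$. Then $\mu'(dx)Q'(x,dy)=z^{-1}\Phi^2\mu(dx)Q(x,dy)$, so (C1) holds with the same $r$. The measure $\rho'=b\mu'=\chi^2\rho/z$ is a probability distribution. Thus $(\mu',Q')$ is an instance.

• *The mass.* We have $h\mu\le W\nu_c$. By (10), $\mu(h\chi^2)^{1/2}\le\sqrt L+1.02\,\epsilon\sqrt W$. Hence

$$\mu'(h)^{1/2}\le(1+1.5\epsilon)(\sqrt L+1.02\,\epsilon\sqrt W)\le\sqrt L+2.6\,\epsilon\sqrt W.$$

Squaring gives $\mu'(h)\le L+6\epsilon W$.

• *The distance.* Let $P$ be a probability measure, and let $f\ge0$ satisfy $0<P(f^2)<\infty$. Then

$$d^2\bigl(P,\,f^2P/P(f^2)\bigr)=2\bigl\{1-P(f)/P(f^2)^{1/2}\bigr\}\le2\,\mathrm{Var}_P(f)/P(f^2).$$

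So a draw from the base distribution has $d^2\le4\epsilon^2/z$. A proposal from a point $x$ with $\chi(x)>0$ has

$$d^2\le2\chi(x)^{-2}\int\{\Phi(x,y)-\varphi(x)\}^2Q(x,dy).$$

Now apply the budget (6) on the *new* instance. There, the expected occupation measure of the points from which proposals are made is at most $n'\chi^2\nu_c/z$. The factors $\chi^2$ cancel, and (9) gives

$$\beta\le4n'\epsilon^2/z+2n'\epsilon^2/z\le7n'/n.$$

The budget also makes the expected number of calls finite on both instances, so Lemma A.4 applies. If $n'/n\le1/100$, then $2\sqrt\beta+5\beta\le10\sqrt{n'/n}$. Otherwise the claimed bound exceeds 1. □

**Proof of Theorem A.3.** Fix an outcome in the event of Theorem A.1(iii), and suppose that $\hat g\le c$. On every instance $\nu_c\le\nu_{\hat g}$, so the competitor has budget $(n',\hat g)$.

Apply Theorem A.2 with working masses $\hat g$ and $L=\hat\mu(h)$. On the resulting instance, the competitor's output is at least $v$ with probability at least $3/4-10/\sqrt{500}>1/4$. By validity, it is at most $\mu'(h)$ with probability at least $3/4$. The two events intersect, so $v\le\mu'(h)$. This is the first inequality. For $h=1_{E_i}$, take $L=\hat g_i$ instead. □
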